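# Sharp Error Estimates for Calculating the Proximal Point without Bounded Subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the calculation of the proximal point

$$x^*=(\nabla h+\lambda\partial f)^{-1}(\nabla h(x))$$

from $N$ approximate subgradients of a convex function $f$ whose oscillation on its domain $C$ is at most $M$. No bound on the subgradients is assumed. Suppose that $C\subset\mathbb R^d$ is a convex body contained in a ball of radius $R$, and that it satisfies Alart's condition: every inward normal stays in the interior of $C$ over a length $\ell\le\sqrt2R$. We find the exact dimension-free lower bound for the inradius of $C$, which is of order $\ell^3/R^2$. For $h=\frac12\|\cdot\|^2$, $x\in C$ and $\lambda M\ge R^2$, we show that the minimax error over all such domains and all dimensions is of order $\min\{R,\ \lambda MR^2/(\ell^3\sqrt N)\}$, even for randomized methods. For the same kernel and a fixed closed bounded domain in a Hilbert space, the deterministic minimax error is $O(N^{-1/2})$ if the relative interior is nonempty, and at least of order $N^{-1/4}$ otherwise.

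**Keywords:** convex optimization, proximal point, oracle complexity, inradius

## 1. Introduction

Let $H$ be a real Hilbert space, $f$ a convex function on $H$ with domain $C$, and $\lambda>0$. Each step of the proximal point algorithm with kernel $h$ requires the solution of the problem

$$(Q):\quad\text{find } x^*=(\nabla h+\lambda\partial f)^{-1}(\nabla h(x)).$$

For $h=\frac12\|\cdot\|^2$ this is the evaluation of a resolvent. Bruck [2] gave an explicit iteration for it, with error $O(n^{-1/2})$, when the operator is bounded near the solution. As reported in [8], Alart treated the case $H=\mathbb R^d$ under two conditions on the domain:

$H_1$: $C$ is compact and has nonempty interior.

$H_2(\ell)$: $y-su\in\operatorname{int}C$ for every $y\in Fr(C)$, every unit outward normal $u$ at $y$ and every $s\in\,]0,\ell]$.

Kabbadj [8] solved $(Q)$ without $H_2$, by projected $\varepsilon$-subgradient steps. For strongly convex $h$, the estimates of [8] are of order $n^{-1/2}$ and do not involve $d$. They do involve a bound on the selected $\varepsilon$-subgradients, and this is a real restriction. At a boundary point, $\partial_\varepsilon f$ is always unbounded. For $f(y)=-\sqrt{1-\|y\|^2}$, even its shortest element blows up as $\varepsilon\to0$.

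We therefore ask: *if only the values of $f$ are bounded, can $H_2$ still be deleted, and what exactly is it worth?*

Subgradient methods without a Lipschitz condition have a long history. Normalized steps go back to Shor and Polyak [12]. Nemirovski and Yudin [11] and Renegar [13] replace the Lipschitz constant by a ball on which the function is bounded. Grimmer [5] needs regularity only near a minimizer, and Grimmer and Li [6] treat strongly convex problems under a growth condition on the subgradients. Zhu, Zhang and Xia [14] allow functions with no subgradient on the boundary, with estimates that contain the norms of the subgradients encountered.

Once an inner ball is available, the order $n^{-1/2}$ can be obtained by restarting the classical methods, so this order alone is not our contribution. To our knowledge, the following results are new.

- $H_1$ and $H_2$ force an inner ball whose radius does not depend on $d$, and we find the best such radius (Section 2).
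- For the Euclidean kernel, this radius determines the minimax error over all dimensions. We determine the error up to absolute constants when $\lambda M\ge R^2$, where $R$ bounds the circumradius of $C$. We determine its asymptotic constant up to a factor $1+22R^2/(\lambda M)$. In particular, no dimension-free rate survives the deletion of $H_2$ (Sections 3 and 4).
- For the Euclidean kernel and a fixed domain, the deterministic minimax error is either $O(N^{-1/2})$ or at least of order $N^{-1/4}$ (Section 5).

The following assumptions hold in the whole paper.

(i) $f$ is proper, convex and lower semicontinuous, and $C=\operatorname{dom}f$ is closed, with diameter at most $D$.

(ii) $\sup_Cf-\inf_Cf\le M$, where $M>0$.

(iii) $h$ is continuously differentiable on an open convex set $S$ containing $C$ and $x$, and $\langle\nabla h(y)-\nabla h(z),y-z\rangle\ge\alpha\|y-z\|^2$ on $S$, where $\alpha>0$.

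(iv) $D_h(y,x):=h(y)-h(x)-\langle\nabla h(x),y-x\rangle\le\Omega$ for all $y\in C$.

Then $x^*$ is the unique minimizer of $F:=f+\lambda^{-1}D_h(\cdot,x)$.

We write $B$ for the closed unit ball, $P$ for the projection on $C$, and $y^+,y^-$ for the positive and negative parts of $y\in\mathbb R^d$. The $\varepsilon$-subdifferential is

$$\partial_\varepsilon f(y)=\{v:\ f(z)\ge f(y)+\langle v,z-y\rangle-\varepsilon\ \ \forall z\}.$$

The relative interior is taken in the closed affine hull.

## 2. Study of the hypothesis $H_2$

For $0<\ell\le\sqrt2R$, put

$$r(\ell,R):=\ell\left(1-\sqrt{1-\frac{\ell^2}{4R^2}}\right),\qquad\text{so that}\qquad\frac{\ell^3}{8R^2}\le r(\ell,R)\le\frac{\ell^3}{6R^2}.\tag{1}$$

The restriction on $\ell$ is mild: always $\ell\le 2R$, and $H_2(\ell)$ remains true when $\ell$ is decreased. We use the following consequence of $H_2(\ell)$:

$$y-\ell u\in C\quad\text{for every }y\in Fr(C)\text{ and every unit outward normal }u\text{ at }y.\tag{2}$$

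**Theorem 2.1.** Let $C\subset\mathbb R^d$ be a convex set satisfying $H_1$ and (2), contained in a ball of radius $R$, with $0<\ell\le\sqrt2R$. Then $C$ contains a ball of radius $r(\ell,R)$.

*Proof.* The center of the smallest ball containing $C$ belongs to $C$. Take it as the origin, and let $R_0\le R$ be the radius. Choose a unit vector $e$ with $R_0e\in C$, and set

$$\phi(t)=\operatorname{dist}(te,Fr(C)),\qquad\mu(t)=\ell-\phi(t),\qquad0\le t\le R_0.$$

These functions are Lipschitz, and $\mu(R_0)=\ell$.

Let $t\in\,]0,R_0[$ be a point of differentiability. A boundary point nearest to $te$ has the form $y=te+\phi(t)u$, where $u$ is a unit outward normal at $y$. For every $t'\in[0,R_0]$ the point $t'e+\phi(t')u$ lies in $C$, so

$$\phi(t')\le\phi(t)-(t'-t)\langle u,e\rangle .$$

Hence $\mu'(t)=\langle u,e\rangle$. By (2), the point $te-\mu(t)u$ lies in $C\subset R_0B$, which gives

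$$t^2-2t\mu\mu'+\mu^2\le R_0^2 .$$

Therefore, almost everywhere,

$$\frac{d}{dt}\,\frac{\mu^2-(R_0-t)^2}{t}=\frac{2t\mu\mu'-\mu^2+R_0^2-t^2}{t^2}\ge0 .$$

Comparing with the value at $R_0$, and using continuity at $0$, we obtain

$$\mu(t)^2\le\frac{t\ell^2}{R_0}+(R_0-t)^2,\qquad0\le t\le R_0.$$

If $\ell^2\le2R_0^2$, take $t=R_0-\ell^2/(2R_0)$, which gives $\mu(t)^2\le\ell^2-\ell^4/(4R_0^2)$. Otherwise take $t=0$, which gives $\mu(t)^2\le R_0^2<\ell^2/2$. In both cases $\mu(t)^2\le\ell^2-\ell^4/(4R^2)$, and so $\phi(t)\ge r(\ell,R)$. $\square$

**Proposition 2.2.** Let $0<\ell\le\sqrt2R$, $r=r(\ell,R)$ and $0<\theta<1$. For every $d$ there is a convex set $C_{d,\theta}\subset\mathbb R^d$ satisfying $H_1$ and $H_2(\ell)$ such that

$$\{y\in RB:\ y\ge0\}\ \subset\ C_{d,\theta}\ \subset\ \{y\in RB:\ \|y^-\|\le r+\theta R\}.\tag{3}$$

Its inradius is at most $r+\theta R+R/\sqrt d$. Thus $r(\ell,R)$ is the largest radius that $H_1$ and $H_2(\ell)$ guarantee in all dimensions.

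*Proof.* Put $a_0=R-\ell^2/(2R)\ge0$ and $b_0=\ell-r$. Then

$$a_0^2+b_0^2=R^2,\qquad(R-a_0)^2+b_0^2=\ell^2.$$

Define

$$\Psi(y)=(\|y^+\|-a_0)_+^2+(\|y^-\|+b_0)^2,\qquad C_d=\{\Psi\le\ell^2\}.$$

Since $\|y^\pm\|=\max\{\pm\langle q,y\rangle:q\in B,\ q\ge0\}$, the function $\Psi$ is convex. Also $\Psi(0)<\ell^2$, and $C_d$ contains the nonnegative part of $RB$.

For $y\in C_d$, write $a=\|y^+\|$ and $b=\|y^-\|$. Then $b\le r$ and $a':=\max\{a,a_0\}\le R$. Expanding $(a'-a_0)^2+(b+b_0)^2\le\ell^2$ gives

$$\|y\|^2\le a'^2+b^2\le\ell^2-R^2+2Ra_0=R^2 .$$

We now check (2) for $C_d$. Let $\Psi(y)=\ell^2$, and let $p=y^+/a$, with $p=0$ if $a=0$. The normal cone at $y$ is generated by $\partial\Psi(y)$, hence by the vectors

$$(a-a_0)_+\,p-(b+b_0)\,q,\qquad q\in B,\quad q\ge0,\quad-\langle q,y\rangle=b .$$

If $b>0$, then $q=y^-/b$, and this vector has norm $\ell$. So $y-\ell u=\min\{a,a_0\}p+b_0q$. This is a nonnegative point of $RB$, and it belongs to $C_d$.

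If $b=0$, then $y=Rp$. A unit normal has the form $u=\gamma p-q'$, where $q'\ge0$, the supports of $p$ and $q'$ are disjoint, and $\gamma\ge(R-a_0)/\ell=\ell/(2R)$. Thus

$$y-\ell u=(R-\ell\gamma)p+\ell q',\qquad\|y-\ell u\|^2=R^2-2R\ell\gamma+\ell^2\le R^2.$$

When $\ell\gamma\le R$, this point is nonnegative and belongs to $C_d$. When $\ell\gamma>R$, the inequality $b_0\le R$ gives

$$\Psi(y-\ell u)\le\ell^2(1-\gamma^2)+(\ell\gamma-R+b_0)^2\le\ell^2 .$$

This proves (2).

Set $C_{d,\theta}=(1-\theta)C_d+\theta RB$. It satisfies $H_1$ and (3). If $u$ is a unit outward normal to it at $y$, then $y=(1-\theta)k+\theta Ru$, where $u$ is normal to $C_d$ at $k$. For $0<s\le\ell$,

$$y-su=(1-\theta)(k-su)+\theta(R-s)u .$$

Here $k-su\in C_d$ and $|R-s|<R$, so $y-su$ is an interior point. This is $H_2(\ell)$.

Finally, suppose $c+\rho B\subset C_{d,\theta}$. Some coordinate satisfies $c_i\le R/\sqrt d$. Decreasing this coordinate by $\rho$ and using (3), we get $\rho-c_i\le r+\theta R$. $\square$

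**Remark 2.3.** Condition (2) implies that the width of $C$ is at least $\ell$. From the width alone, Steinhagen's theorem gives only an inradius of order $\ell/\sqrt d$ (see [4]).

Bodies of constant width $\ell$ satisfy (2), and by Jung's theorem they lie in a ball of radius $\ell/\sqrt2$. For them Theorem 2.1 returns the classical bound $(1-1/\sqrt2)\ell$. At this endpoint $\ell=\sqrt2R$, the set $C_d$ is the body of constant width of Arman, Bondarenko, Nazarov, Prymak and Radchenko [1]. Our sets extend their construction to smaller $\ell$.

## 3. Study of a normalized algorithm

In this section $H$ is any Hilbert space, and $C$ contains a ball $c+rB$ with $r>0$. The algorithm uses neither the point $c$ nor the values of $f$. It is the algorithm $A_2(h)$ of [8] with its damping constant set to zero, that is, the normalized step of [12].

> **Algorithm $A_0(h)$**
>
> 1: input: $x_0\in C$
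>
> 2: for $n=0,1,2,\dots$ do
>
> 3: take any $v_n\in\partial_{\varepsilon_n}f(x_n)$ and set $u_n=v_n+\lambda^{-1}(\nabla h(x_n)-\nabla h(x))$
>
> 4: $w_n=x_n-\rho_nu_n/\|u_n\|$, with $w_n=x_n$ if $u_n=0$
>
> 5: $x_{n+1}=P(w_n)$
>
> 6: end for

**Lemma 3.1.** Let $V=(\lambda M+\Omega)/\alpha$, $t\in[0,1]$ and $z_t=(1-t)x^*+tc$. Then

$$\frac\lambda\alpha\Big(\langle u_n,x_n-z_t\rangle-tr\|u_n\|\Big)\ge(1-t)\|x_n-x^*\|^2-tV-\frac{\lambda\varepsilon_n}\alpha .$$

*Proof.* The vector $v^*=\lambda^{-1}(\nabla h(x)-\nabla h(x^*))$ belongs to $\partial f(x^*)$. Adding the two subgradient inequalities gives $\langle v_n-v^*,x_n-x^*\rangle\ge-\varepsilon_n$. By (iii),

$$\langle u_n,x_n-x^*\rangle\ge\frac\alpha\lambda\|x_n-x^*\|^2-\varepsilon_n .\tag{4}$$

Next, $u_n\in\partial_{\varepsilon_n}F(x_n)$, and the oscillation of $F$ on $C$ is at most $\alpha V/\lambda$. So $\langle u_n,z-x_n\rangle\le\alpha V/\lambda+\varepsilon_n$ for all $z\in C$. Maximizing over $z\in c+rB$, we get

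$$\langle u_n,x_n-c\rangle\ge r\|u_n\|-\frac{\alpha V}\lambda-\varepsilon_n .\tag{5}$$

Add (4) and (5) with weights $1-t$ and $t$. $\square$

**Theorem 3.2.** Suppose that $C$ contains a ball of radius $r$, and choose

$$K=\frac{\lambda M+\Omega}\alpha+5D^2,\qquad\sigma=\frac{K^2}{2r^2D^2},\qquad\rho_n=\frac K{r(n+\sigma)},\qquad0<\varepsilon_n\le\frac{\alpha D^2}{\lambda r}\rho_n .$$

Then, for every choice of the vectors $v_n$, the sequence generated by $A_0(h)$ satisfies

$$\|x_n-x^*\|\le\frac K{r\sqrt{n+\sigma}},\qquad n\ge0.$$

*Proof.* Put $t_n=\rho_n/r$, so that $t_n\le t_0=2D^2/K<1$. Define

$$G_t(y)=(1-t)\|y-x^*\|^2+t\|y-c\|^2+tD^2 .$$

For $y\in C$, this is nondecreasing in $t$, and in particular $G_t(y)\ge\|y-x^*\|^2$. It is therefore enough to prove by induction that

$$G_{t_n}(x_n)\le Kt_n .\tag{6}$$

This holds for $n=0$, because $G_{t_0}(x_0)\le2D^2$. Assume (6), and write $t=t_n$ and $a=(1-t)\|x_n-x^*\|^2$. We claim that

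$$G_t(x_{n+1})\le Kt-r^2t^2 .\tag{7}$$

Suppose first that $a>t(V+D^2)$. Since $\lambda\varepsilon_n/\alpha\le tD^2$, Lemma 3.1 gives $\langle u_n,x_n-z_t\rangle>tr\|u_n\|$. In particular $u_n\ne0$. The projection does not increase the distances to $x^*$ and to $c$, so

$$G_t(x_{n+1})\le G_t(w_n)=G_t(x_n)-2\rho_n\frac{\langle u_n,x_n-z_t\rangle}{\|u_n\|}+\rho_n^2\le Kt-r^2t^2 .$$

Suppose now that $a\le t(V+D^2)=t(K-4D^2)$. Then $a\le2D^2$. Using $\|x_{n+1}-x_n\|\le rt$ and $2r\le D$, we find

$$G_t(x_{n+1})\le(\sqrt a+rt)^2+2tD^2\le Kt-(2-\sqrt2)tD^2+r^2t^2 .$$

As $2r^2t\le D^2/2<(2-\sqrt2)D^2$, inequality (7) follows again.

Finally,

$$G_{t_{n+1}}(x_{n+1})\le G_{t_n}(x_{n+1})\le Kt_n\Big(1-\frac1{n+\sigma}\Big)\le Kt_{n+1}.\qquad\square$$

**Remark 3.3.** Under the hypotheses of Theorem 2.1, we may take $r=r(\ell,R)$ and $D=2R$. The estimate then has the form of Propositions 2.4 and 3.2 of [8], but it contains neither the dimension nor the norms $\|v_n\|$.

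## 4. Study of the optimality

From now on, $h=\frac12\|\cdot\|^2$ and $x\in C$.

A *method* knows $C$, $x$, $\lambda$ and $M$. For $n=1,\dots,N$, it chooses $y_n\in C$ and $\varepsilon_n>0$, and an oracle returns $f(y_n)$ and an element of $\partial_{\varepsilon_n}f(y_n)$. The method then outputs a point $\hat x$. All its choices are measurable functions of the previous answers and of a random seed. Its *error* is the supremum of $(\mathbb E\|\hat x-x^*\|^2)^{1/2}$ over all $f$ with domain $C$ satisfying (i) and (ii), and over all oracles.

Let $e_N(C,x)$ be the infimum of the error over all methods, and set

$$\mathcal E_N(\ell,R)=\sup e_N(C,x).$$

The supremum runs over all $d$, all convex $C\subset\mathbb R^d$ that satisfy $H_1$ and $H_2(\ell)$ and lie in a ball of radius $R$, and all $x\in C$. We assume $0<\ell\le\sqrt2R$ and write $r=r(\ell,R)$.

By (3), a linear function with nonpositive coefficients can have slope close to $M/r$ and still stay below $M$ on $C_{d,\theta}$. We build a hard problem from such functions. The device of hiding random affine pieces behind small offsets comes from Nemirovski [10], and the use of a Beta prior comes from Hodges and Lehmann [7].

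**Lemma 4.1.** Let $b>0$, $s=2/(b+2)$ and $L>0$ satisfy $L^2s<R^2$ and $Lr+L^2s<\lambda M$. Then

$$\mathcal E_N(\ell,R)^2\ge\frac{L^2\,b}{(b+2)(b+N+1)} .$$

*Proof.* Choose $L'>L$, $m>L^2s$ and $\theta\in\,]0,1[$ with $L'(r+\theta R)+m\le\lambda M$. Fix $\eta>0$. We take $C=C_{d,\theta}$ and $x=0$, and let $d\to\infty$.

*The random function.* Let $p_1,\dots,p_d$ be independent with law $\mathrm{Beta}(1,b)$, so that $\mathbb Ep_i=1/(b+1)$ and $\mathbb Ep_i^2=s/(b+1)$. Given $p=(p_i)$, let $\xi_1,\dots,\xi_N\in\{0,1\}^d$ be independent vectors with independent coordinates and mean $p$. Put

$$\kappa=L\sqrt{(b+1)/d},\qquad g_j=\kappa\xi_j\quad(j\le N),\qquad g_{N+1}=g=\kappa p .$$

Define $f=+\infty$ outside $C$, and on $C$

$$\lambda f=\max_{0\le j\le N+1}\varphi_j,\qquad\varphi_0=-m,\qquad\varphi_j(y)=-\langle g_j,y\rangle-j\eta\quad(j\ge1).$$

The oracle returns the value of $f$ and the subgradient given by the first active piece.

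By the law of large numbers, $\|g\|^2\to L^2s$ in probability, and for $j\le N$ we have $\|g_j\|^2\to L^2$ and $\langle g_j-g,g\rangle\to0$. So the event $E_1$ defined by

$$\|g\|^2\le\min\{R^2,m\},\qquad\|g_j\|\le L',\qquad\langle g_j-g,g\rangle\ge-\eta\qquad(1\le j\le N+1)$$

has probability tending to $1$. On $E_1$, since $g_j\ge0$, (3) gives $-m\le\lambda f\le L'(r+\theta R)$ on $C$. Thus $f$ satisfies (ii).

*The proximal point.* On $E_1$ we have $g\in C$ and $\lambda f(g)\le-\|g\|^2$. Using $\lambda f\ge\varphi_{N+1}$, we obtain

$$\tfrac12\|x^*-g\|^2-\tfrac12\|g\|^2-(N+1)\eta\le\lambda F(x^*)\le\lambda F(g)\le-\tfrac12\|g\|^2 .$$

Hence

$$\|x^*-g\|^2\le2(N+1)\eta\quad\text{on }E_1.\tag{8}$$

*The information received.* Fix a method. By projecting its output, we may assume that the output lies in $C$. Consider an auxiliary run in which the $n$-th query $y_n$ is answered using only $\varphi_0,\dots,\varphi_n$, and let $\tilde x$ be the output of this run. Then $y_n$ depends only on the seed and on $g_1,\dots,g_{n-1}$.

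Given these data and $p$, for $n\le j\le N$ the variable $\langle g_j-g,y_n\rangle$ has mean $0$ and variance at most $\kappa^2R^2$. By Chebyshev's inequality, the event

$$E_2:\qquad|\langle g_j-g,y_n\rangle|\le\eta/2\quad(1\le n\le j\le N)$$

has probability tending to $1$, uniformly over all methods. On $E_2$ we have $\varphi_j(y_n)\le\varphi_n(y_n)$ whenever $n<j\le N+1$. By induction on $n$, the true and auxiliary runs coincide on $E_2$, and there $\hat x=\tilde x$.

*The error.* Given $\xi_1,\dots,\xi_N$, each $p_i$ has a Beta law whose parameters have sum $b+N+1$. The variance of a Beta variable $Z$ is $\mathbb E[Z(1-Z)]$ divided by the sum of its parameters. Since $\tilde x$ depends only on the $\xi_j$ and on the seed,

$$\mathbb E\|\tilde x-g\|^2\ge\kappa^2d\,\frac{\mathbb E[p_1(1-p_1)]}{b+N+1}=\frac{L^2b}{(b+2)(b+N+1)}=:J .$$

Moreover $\|\tilde x-g\|\le R+L\sqrt{b+1}$, so the complement of $E_1\cap E_2$ contributes $o(1)$ to this expectation. The event $E_1$ does not depend on the seed. Therefore, by (8), the error of the method is at least

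$$\big(\mathbb E\,\mathbf 1_{E_1\cap E_2}\|\hat x-x^*\|^2\big)^{1/2}\ge\sqrt J-o(1)-\sqrt{2(N+1)\eta},$$

uniformly over all methods. Let $d\to\infty$, and then $\eta\to0$. $\square$

**Theorem 4.2.** Let $0<\ell\le\sqrt2R$ and $r=r(\ell,R)$.

i. For all $\lambda,M>0$,

$$\frac{\lambda M}r\le\liminf_{N\to\infty}\sqrt N\,\mathcal E_N(\ell,R)\le\sup_{N\ge1}\sqrt N\,\mathcal E_N(\ell,R)\le\frac{\lambda M+22R^2}r .$$

ii. If $\lambda M\ge R^2$, then for all $N\ge1$,

$$\frac15\min\Big\{R,\frac{\lambda M}{r\sqrt N}\Big\}\le\mathcal E_N(\ell,R)\le23\min\Big\{R,\frac{\lambda M}{r\sqrt N}\Big\}.$$

*Proof.* Apply Theorems 2.1 and 3.2 with $\alpha=1$, $D=2R$ and $\Omega=2R^2$, so that $K=\lambda M+22R^2$. This gives the upper bound in i. Returning the center of an enclosing ball gives $\mathcal E_N\le R$, and the upper bound in ii follows.

For the lower bound in i, fix $L<\lambda M/r$ and take $b=\sqrt N$. The conditions of Lemma 4.1 hold for large $N$, and $Nb/((b+2)(b+N+1))\to1$. Then let $L\to\lambda M/r$.

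For the lower bound in ii, let $\delta$ denote the minimum in the statement. Take $b=N$, and choose $L$ with $L\sqrt s=\delta/2$. Then

$$L^2s\le R^2/4\le\lambda M/4,\qquad Lr\le\sqrt{3/8}\;\delta r\sqrt N<\tfrac34\lambda M .$$

Lemma 4.1 gives $\mathcal E_N^2\ge\dfrac{\delta^2}4\cdot\dfrac N{2(2N+1)}\ge\dfrac{\delta^2}{24}$. $\square$

**Remark 4.3.** Let $\lambda M\ge R^2$. By (1), the number of calls needed to guarantee an error $\delta<R/5$ in all dimensions is of order

$$\frac{\lambda^2M^2R^4}{\ell^6\,\delta^2}.$$

Letting $\ell\to0$, we see that under $H_1$ alone the worst-case error is at least $R/5$ for every $N$. These are statements about high dimension. For fixed $d$, cutting-plane methods converge geometrically [11].

## 5. Study of a domain without interior

We now fix one nonempty closed bounded convex set $C$ in a Hilbert space. Let $e_N^{\det}(C)$ be the supremum over $x\in C$ of the minimax error of deterministic methods.

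We use two classical results.

- *Kato's theorem* [9, Proposition 2.c.4]. If an operator between Banach spaces is not an isomorphism on any closed subspace of finite codimension, then for each $\eta>0$ it has norm at most $\eta$ on some infinite-dimensional subspace.
- *Dvoretzky's theorem* [3]. Every infinite-dimensional normed space contains, for each $N$, vectors $z_1,\dots,z_N$ with $|a|_2\le\|\sum a_iz_i\|\le2|a|_2$ for all $a\in\mathbb R^N$.

**Lemma 5.1.** Suppose that $C$ has empty relative interior. After a translation of $C$, there are $e\ne0$ with $\pm2e\in C$, and constants $\Lambda,\gamma>0$, with the following property.

Let $N\ge1$ and $\eta>0$, and let $y_1,\dots,y_N\in C$ be presented one at a time. One can answer each $y_n$ with a continuous affine function $\varphi_n$, and finally choose $p$ with $2p\in C$ and $\|p\|\le\eta$, so that for all $n$:

(a) $\varphi_n\le\Lambda$ on $C$;

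(b) $\varphi_n(y_n)\ge0$, and $\varphi_n(y_n)\ge\varphi_j(y_n)$ for $j>n$;

(c) $\varphi_n(p+se)\le-\gamma/\sqrt N$ for $|s|\le1$.

*Proof.* Let $W=C-C$. This set is symmetric, convex and weakly compact.

*First case: $C$ contains no set $c+\beta W$ with $\beta>0$.* Take as origin the midpoint of a nondegenerate segment $[-2e,2e]$ of $C$. Put $\tau=\min\{1/2,\eta/D\}$ and $t=\tau/(2N^2)$.

There is $q_n\in C$ with $y_n+t(y_n-q_n)\notin C$. Otherwise, averaging these points with the points $y_n+t(q'-y_n)$, $q'\in C$, would give $y_n+\frac t2W\subset C$. By separation, there is a continuous affine function $m_n$ with $m_n\le0$ on $C$ and

$$(1+t)m_n(y_n)>t\,m_n(q_n).$$

In particular $m_n(q_n)<0$. We normalize so that $m_n(q_n)=-2N/\tau$, and then $m_n(y_n)\ge-1/N$. Set

$$\varphi_n=m_n+\frac{N+1-n}N,\qquad p=\frac\tau N\sum_{n=1}^Nq_n .$$

Then $2p\in C$ and $\|p\|\le\eta$, and (a) and (b) hold with $\Lambda=1$. The point $p+se$ is a convex combination of the $q_j$, each with weight $\tau/N$, and of $se/(1-\tau)\in C$. So $m_n(p+se)\le-2$, and (c) holds with $\gamma=1$.

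*Second case: after a translation, $\beta W\subset C\subset W$ with $0<\beta\le1$.* Let $X$ be the linear span of $W$, regarded as a Banach space with unit ball $W$. It is not closed in $H$, since otherwise the open mapping theorem would put $0$ in the relative interior of $C$. Hence the inclusion $X\to H$ is not an isomorphism on any closed subspace of finite codimension.

Choose $e\ne0$ with $2e\in\beta W$. The map $\pi y=y-\langle y,e\rangle e/\|e\|^2$ is bounded on $X$, and we fix $\Lambda>\|\pi\|_{X\to X}$. The two theorems above, applied in $X\cap e^\perp$, give $z_1,\dots,z_N\in X\cap e^\perp$ such that

$$|a|_2\le\Big\|\sum a_iz_i\Big\|_X\le2|a|_2,\qquad\Big\|\sum a_iz_i\Big\|\le\eta\Big\|\sum a_iz_i\Big\|_X .$$

For each $i$, the finite-dimensional affine set $\{se+\sum a_jz_j:\ s\in\mathbb R,\ a_i=\Lambda\}$ misses $W$, because its points satisfy $\|\pi y\|_X\ge\Lambda$. Strict separation in $H$ gives a continuous linear form $\psi_i$ equal to $\Lambda$ on this set, with $|\psi_i|\le\Lambda$ on $W$. Thus $\psi_i(e)=0$ and $\psi_i(z_j)=\delta_{ij}$.

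We now use the resisting rule of [11]. Given $y_n$, choose an unused index $i$ maximizing $|\psi_i(y_n)|$. Set $\varphi_n=s_i\psi_i$, with the sign $s_i\in\{-1,1\}$ chosen so that $\varphi_n(y_n)\ge0$. Then (a) and (b) hold. Finally take

$$p=-\frac\beta{4\sqrt N}\sum_{i=1}^N s_iz_i .$$

We have $\|p\|_X\le\beta/2$, so $2p\in C$ and $\|p\|\le\eta$. Property (c) holds with $\gamma=\beta/4$. $\square$

**Theorem 5.2.** Fix $\lambda,M>0$ and a nonempty closed bounded convex set $C$.

i. If $C$ has nonempty relative interior, then $e_N^{\det}(C)=O(N^{-1/2})$.

ii. Otherwise there is $c_0>0$ such that $e_N^{\det}(C)\ge c_0N^{-1/4}$ for all $N\ge1$.

*Proof.* For i, apply Theorem 3.2 in the closed affine hull of $C$, after projecting the $v_n$ on its direction space. The case of a single point is trivial.

For ii, use Lemma 5.1 and take $x=0$. Put

$$\kappa=\min\Big\{1,\frac{\lambda M}{\Lambda+2D^2}\Big\},\qquad w=N^{-1/4}\min\Big\{1,\frac{\sqrt\gamma}{2\|e\|}\Big\}e,\qquad\eta=\frac{\kappa\|w\|}2 .$$

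Answer the $n$-th query of a given method with the value and the first active gradient of the function $\frac\kappa\lambda\max_{j\le n}(\varphi_j+\frac12\|\cdot\|^2)$. At the end, let $\varphi=\max_{j\le N}\varphi_j$, and define two functions with domain $C$ by

$$f_\pm(y)=\frac\kappa\lambda\max\Big\{\varphi(y)+\tfrac12\|y\|^2,\ \ \pm\langle w,y\rangle-\tfrac12\|w\|^2\Big\}.$$

By (a), their oscillation is at most $\kappa(\Lambda+2D^2)/\lambda\le M$. The first term of the maximum minus the second equals

$$\varphi(y)+\tfrac12\|y\mp w\|^2.\tag{9}$$

By (b), $\varphi(y_n)=\max_{j\le n}\varphi_j(y_n)\ge0$. So all the answers given are correct for both $f_+$ and $f_-$.

The second term of the maximum shows that

$$\lambda f_\pm(y)+\tfrac12\|y\|^2\ge\tfrac12\|y\pm\kappa w\|^2-\tfrac12(\kappa+\kappa^2)\|w\|^2 .\tag{10}$$

At the point $y=p\mp\kappa w\in C$, property (c) bounds (9) by $-\gamma/\sqrt N+\frac{25}8\|w\|^2\le0$. So (10) is an equality at this point. It follows that the proximal points $x^*_\pm$ of $f_\pm$ satisfy

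$$\|x_\pm^*\pm\kappa w\|\le\|p\|\le\kappa\|w\|/2.$$

Hence $\|x_+^*-x_-^*\|\ge\kappa\|w\|$. The method gives the same output for both functions, so its error is at least $\kappa\|w\|/2$. $\square$

The exponent $1/4$ cannot be replaced by a smaller one, as the classical argument of [11] shows on ellipsoids.

**Proposition 5.3.** Let $C=T(B)$, where $T$ is an injective compact operator on an infinite-dimensional Hilbert space. Then $e_N^{\det}(C)$ is of exact order $N^{-1/4}$.

*Proof.* The set $C$ is compact and infinite-dimensional, so its relative interior is empty. The lower bound follows from Theorem 5.2.

For the upper bound, let $M'=M+D^2/(2\lambda)$, $t=N^{-1/2}$ and $z=(1-t)T^{-1}x^*$. By convexity, $F\circ T\le F(x^*)+tM'$ on $z+tB\subset B$. Run the projected normalized subgradient method for $F\circ T$ on $B$, starting from $0$, with step $t$ and tolerance $tM'$.

If an iterate $a$ satisfies $F(Ta)>F(x^*)+2tM'$, then its approximate subgradient $g$ satisfies $\langle g,a-z\rangle>t\|g\|$. In that case the step decreases $\|a-z\|^2$ by more than $t^2$. Since $\|z\|\le1$, this cannot happen $N$ times in a row from the start. By strong convexity, the query point $\hat x$ with the smallest value of $F$ satisfies

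$$\|\hat x-x^*\|^2\le2\lambda\big(F(\hat x)-F(x^*)\big)\le4\lambda M'N^{-1/2}.\qquad\square$$

## 6. Conclusion

In [8], $H_2$ is deleted under a bound on the subgradients. When only the values of $f$ are bounded, the geometry of the domain governs the error. More precisely:

(i) For $\ell\le\sqrt2R$, the hypotheses $H_1$ and $H_2(\ell)$ guarantee an inner ball of radius $r(\ell,R)\asymp\ell^3/R^2$ in every dimension, and no larger one.

(ii) For the Euclidean kernel and $x\in C$, the algorithm $A_0(h)$ has the best dimension-free order of error on these domains when $\lambda M\ge R^2$. For every $\lambda M>0$, its asymptotic constant is optimal up to the factor $1+22R^2/(\lambda M)$.

(iii) For the Euclidean kernel, a closed bounded domain admits Bruck's rate for deterministic methods if and only if its relative interior is nonempty. Otherwise at least half of the exponent is lost.

We have not determined the dependence on $\lambda M$ when $\lambda M$ is much smaller than $R^2$, nor whether Theorem 5.2 ii extends to randomized methods.
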